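\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\M{{\mathfrak M}_q}
\def\T{{\sf T}}
\def\eo{\overline{\eta}}
\def\uX{\underline{X}}
\def\de{{\rm d}}

\begin{document}

\title{Reconstruction on trees and spin glass transition:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symbol is placed at the root of a regular tree and copied, with noise, from each vertex to its children. M\'ezard and Montanari proved that distant generations retain information on this symbol exactly when the one-step replica symmetry breaking equation with Parisi parameter one has a non-trivial solution. For frustrated channels, they deduced that a single trial distribution of negative complexity implies reconstruction.

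We derive both results from one elementary comparison lemma. It gives the two directions of the equivalence together, without martingales or a decoding procedure. The variational principle follows by updating the arguments of the complexity one at a time and completing a square. No minimizer or fixed point is needed, and the outcome is an explicit lower bound on the mutual information. We also show that the conjectured extension of the principle to all reversible channels is false.
\end{abstract}

\section{Introduction}

Take a rooted tree in which every vertex has $k\ge 1$ children, and give the root a uniformly random color $X_0\in\{1,\dots,q\}$. Each child of a vertex of color $x$ independently receives color $y$ with probability $\pi(x,y)$, where $\pi$ is a symmetric, irreducible stochastic matrix. Let $\uX_\ell$ be the colors in generation $\ell$. The reconstruction problem is called \emph{solvable} if the mutual information $I_\ell=I(X_0;\uX_\ell)$ has a positive limit $I_\infty$.

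By a theorem of Kesten and Stigum \cite{KS}, the problem is solvable when $k\lambda^2>1$, where $\lambda$ is the second eigenvalue of $\pi$ in order of modulus. This condition is sharp for two colors \cite{BRZ}, but not in general \cite{Sly}. M\'ezard and Montanari \cite{MM} found an exact criterion. Their main result (Proposition 1 there) states that the problem is solvable if and only if a distributional equation of spin glass theory, the 1RSB equation with Parisi parameter one, has a non-trivial solution. They also gave a variational form of the criterion (Proposition 3 there): for `frustrated' kernels, such as the antiferromagnetic Potts channel, the problem is solvable as soon as a functional $\Sigma$, the complexity, takes a negative value. We prove both statements in full, starting from the definitions.

In \cite{MM} the two directions of the equivalence have separate proofs. One rests on the almost sure convergence of the posterior at the root. The other, credited to J.~Martin, builds a randomized decoder from a solution. It passes through the laws of the posterior conditioned on the root color, their recursion, and a Bayes relation with the unconditional law. Here these steps are replaced by one remark: before normalization the posterior is a multilinear function of the incoming posteriors, so a convex function of it is convex in each of them.

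The order on distributions behind this remark is classical. It is Blackwell's comparison of experiments \cite{Bla}, known in coding theory as degradation \cite{RU}, and used for Potts channels by Gu and Polyanskiy \cite{GP}. The closest statement to our Lemma~\ref{lem:comparison} is due to Bhatnagar and Maneva \cite[Theorems 7 and 8]{BM}, who use multilinearity to compare finitely supported distributions. For the equivalence, our contribution is one of economy. Testing against homogeneous functions removes the reweighting factor from the equation, and the comparison then requires no coupling and no auxiliary channel.

For the variational principle the mechanism changes. The proof in \cite{MM} obtains a minimizer of $\Sigma$ by compactness, differentiates $\Sigma$ there, uses strict positivity and uniqueness in the moment problem to show that the minimizer solves the 1RSB equation, and then invokes the equivalence. The same moment argument appears in recent work of Huang, Li and Montanari \cite[Section 7.2]{HLM}. For the Potts antiferromagnet on Poisson trees, an analogous statement follows from the theory of condensation on random graphs \cite[Corollary 1.5]{CEJKK}.

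We use none of these steps. We allow the $k+1$ distributions entering $\Sigma$ to differ, and repeatedly replace the oldest by the one obtained from merging the other $k$. Each replacement lowers the functional by an exact square. Sequential updating is a familiar device, for instance in Hopfield networks \cite{Hop} and in alternating least squares for tensors \cite{DDV}, but we have not seen it applied to this problem. Two short calculations are kept from the appendix of \cite{MM}. They are identified where they occur and are carried out in full.

Section~\ref{sec:recursion} contains the comparison lemma and the equivalence. Section~\ref{sec:variational} proves the variational principle and shows that it can fail without frustration. Section~\ref{sec:conclusion} lists two open questions, and the Appendix proves a positivity lemma.

\section{Distributional recursion}
\label{sec:recursion}

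\subsection{Definitions}

Let $\M$ be the simplex of probability vectors on $\{1,\dots,q\}$, with corners $\delta_x$ and center $\eo$. A \emph{distribution} is a probability measure $Q$ on $\M$, and we write $Q(h)=\int h\,\de Q$. We call $Q$ \emph{consistent} if its mean is $\eo$, and \emph{trivial} if it is the point mass at $\eo$.

Let $Q^{(\ell)}$ be the law of the posterior $\prob\{X_0=\,\cdot\,|\,\uX_\ell\}$, denoted by $\widehat Q^{(\ell)}$ in \cite{MM}. It is consistent, and $Q^{(0)}$ is uniform on the corners. We use natural logarithms, and set $\varphi(t)=t\log t$ with $\varphi(0)=0$. Then
\begin{equation}
I_\ell=Q^{(\ell)}(D),\qquad\text{where}\quad D(\eta)=\frac1q\sum_x\varphi\big(q\eta(x)\big).
\end{equation}
The function $D$ is the relative entropy with respect to $\eo$. It is continuous and convex, vanishes at $\eo$, and is positive elsewhere.

For $v\in\R_+^q$ let $|v|=\sum_x v(x)$. We extend every continuous function $h$ on $\M$ to $\R_+^q$ by
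\begin{equation}
h(v)=|v|\,h\big(v/|v|\big),\qquad h(0)=0.
\label{eq:extension}
\end{equation}
The extension is continuous and homogeneous of degree one. If $h$ is convex on $\M$, convexity with weights $|u|/|u+v|$ and $|v|/|u+v|$ gives $h(u+v)\le h(u)+h(v)$. Hence the extension is convex too.

\subsection{Merging subtrees}

Write $\pi\eta(x)=\sum_y\pi(x,y)\eta(y)$, and define the multilinear map $m:(\R_+^q)^k\to\R_+^q$ by
\begin{equation}
m(\eta_1,\dots,\eta_k)(x)=q^{k-1}\prod_{i=1}^k\pi\eta_i(x).
\end{equation}
Given distributions $Q_1,\dots,Q_k$, define a measure $\T(Q_1,\dots,Q_k)$ on $\M$ by
\begin{equation}
\T(Q_1,\dots,Q_k)(h)=\E\,h\big(m(\eta_1,\dots,\eta_k)\big),
\qquad \eta_i\sim Q_i\ \text{independent}.
\label{eq:T}
\end{equation}
By \eqref{eq:extension}, this is the law of $m/|m|$ reweighted by $|m|$. If the $Q_i$ are consistent, then $\E\,m=\eo$. Taking $h(\eta)=\eta(x)$ shows that $\T(Q_1,\dots,Q_k)$ then has total mass one and is consistent.

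In the notation of \cite{MM}, $m/|m|={\sf F}(\eta_1,\dots,\eta_k)$ and $|m|=q^{k-1}z(\{\eta_i\})$. The 1RSB equation of that paper is therefore
\begin{equation}
Q=\T(Q,\dots,Q).
\label{eq:1RSB}
\end{equation}
Zero entries of $\pi$ need no special treatment, since $h\circ m$ is continuous even where $m=0$.

Every distribution solving \eqref{eq:1RSB} is consistent. Indeed, its mean $a$ satisfies $qa(x)=(q\,\pi a(x))^k$. If $k=1$, irreducibility gives $a=\eo$. If $k\ge2$, the numbers $q\,\pi a(x)$ have average one, and so do their $k$-th powers. By strict convexity they all equal one, and again $a=\eo$.

To relate $\T$ to the tree, let $p_\ell(y)\in\R_+^q$ be the vector $x\mapsto\prob\{X_0=x,\ \uX_\ell=y\}$, so that $Q^{(\ell)}(h)=\sum_y h(p_\ell(y))$. Split a configuration of generation $\ell+1$ into the parts $y_1,\dots,y_k$ lying in the $k$ subtrees of the root. These are independent given $X_0$, which means that
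\[
p_{\ell+1}(y_1,\dots,y_k)=m\big(p_\ell(y_1),\dots,p_\ell(y_k)\big).
\]
Apply $h$ and sum over $y_1,\dots,y_k$. Since $h\circ m$ is homogeneous in each argument, we get
\begin{equation}
Q^{(\ell+1)}=\T\big(Q^{(\ell)},\dots,Q^{(\ell)}\big).
\label{eq:recursion}
\end{equation}

\subsection{Comparison and spin glass correspondence}

Write $P\preceq Q$ if $P(h)\le Q(h)$ for every continuous convex function $h$ on $\M$.

\begin{lemma}\label{lem:comparison}
Let $Q,Q_1,\dots,Q_k$ be consistent distributions. Then $Q\preceq Q^{(0)}$. Moreover, if $Q_i\preceq Q^{(\ell)}$ for all $i$, then $\T(Q_1,\dots,Q_k)\preceq Q^{(\ell+1)}$.
\end{lemma}

\begin{proof}
Let $h$ be continuous and convex. Integrating $h(\eta)\le\sum_x\eta(x)h(\delta_x)$ against $Q$ gives the first claim. For the second, note that $h\circ m$ is convex in each argument. Replacing the $Q_i$ by $Q^{(\ell)}$ one at a time therefore cannot decrease \eqref{eq:T}, and by \eqref{eq:recursion} the final value is $Q^{(\ell+1)}(h)$.
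\end{proof}

\begin{propo}\label{prop:equivalence}
The reconstruction problem is solvable if and only if Eq.~\eqref{eq:1RSB} has a non-trivial solution. More precisely, $I_\infty$ is the maximum of $Q(D)$ over all distributions $Q$ solving \eqref{eq:1RSB}.
\end{propo}

\begin{proof}
By Lemma~\ref{lem:comparison} and induction on $\ell$,
\begin{equation}
Q^{(\ell+1)}\preceq Q^{(\ell)},\qquad\text{and}\qquad
Q\preceq Q^{(\ell)}\ \text{ for every solution $Q$}.
\label{eq:order}
\end{equation}
The first relation shows that $Q^{(\ell)}(h)$ converges for every continuous convex $h$. Every polynomial on $\M$ is a difference of two such functions (add and subtract a large multiple of $\sum_x\eta(x)^2$), and polynomials are dense among continuous functions. Thus $Q^{(\ell)}$ has a weak limit $Q^{(\infty)}$, and $Q^{(\infty)}(D)=I_\infty$. Since $h\circ m$ is continuous, we may pass to the limit in \eqref{eq:recursion}, so $Q^{(\infty)}$ solves \eqref{eq:1RSB}.

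The second relation in \eqref{eq:order} gives $Q(D)\le I_\infty$ for every solution. This proves the formula for $I_\infty$. The equivalence follows, because $Q(D)>0$ exactly when $Q$ is non-trivial.
\end{proof}

\section{Variational principle}
\label{sec:variational}

\subsection{The complexity with $k+1$ arguments}

Define the edge and vertex weights
\begin{equation}
Z_{\rm e}(\eta,\eta')=q\sum_{x,y}\eta(x)\pi(x,y)\eta'(y),\qquad
Z_{\rm v}(\eta_0,\dots,\eta_k)=q^k\sum_x\prod_{i=0}^k\pi\eta_i(x),
\end{equation}
and the corresponding averages
\begin{equation}
B(P,Q)=\int\varphi(Z_{\rm e})\;\de P\,\de Q,\qquad
V(Q_0,\dots,Q_k)=\int\varphi(Z_{\rm v})\;\de Q_0\cdots\de Q_k .
\end{equation}
We regard $B$ as a symmetric bilinear form on finite signed measures. For consistent $Q_0,\dots,Q_k$, let
\begin{equation}
S(Q_0,\dots,Q_k)=\frac12\sum_{i=0}^kB(Q_i,Q_i)-V(Q_0,\dots,Q_k).
\label{eq:S}
\end{equation}
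This is a symmetric function of its arguments. The \emph{complexity} of \cite{MM} is its value on the diagonal,
\[
\Sigma(Q)=S(Q,\dots,Q)=\frac{k+1}{2}\,B(Q,Q)-V(Q,\dots,Q).
\]
While $\Sigma$ has degree $k+1$ in $Q$, the function $S$ is only quadratic in each argument, so we can complete the square.

\begin{lemma}\label{lem:square}
Let $Q_0,\dots,Q_k$ be consistent, and let $R=\T(Q_1,\dots,Q_k)$. Then
\begin{equation}
S(Q_0,Q_1,\dots,Q_k)=S(Q_1,\dots,Q_k,R)+\frac12\,B(Q_0-R,\,Q_0-R).
\label{eq:square}
\end{equation}
\end{lemma}

\begin{proof}
We split the vertex term as in \cite{MM}. Let $\eta_i\sim Q_i$ be independent, and write $m(\eta_1,\dots,\eta_k)=z\eta'$ with $z\ge0$ and $\eta'\in\M$. Then $Z_{\rm v}=z\,Z_{\rm e}(\eta_0,\eta')$, and hence
\[
\varphi(Z_{\rm v})=z\,\varphi\big(Z_{\rm e}(\eta_0,\eta')\big)+Z_{\rm e}(\eta_0,\eta')\,\varphi(z).
\]
The first term has mean $B(Q_0,R)$, by the definition of $R$. The second has mean $\E\,\varphi(z)$, because averaging over $\eta_0$ gives $Z_{\rm e}(\eo,\eta')=1$. Up to terms that do not depend on $Q_0$, the left side of \eqref{eq:square} is therefore $\frac12B(Q_0,Q_0)-B(Q_0,R)$. Subtracting its value at $Q_0=R$ and using the symmetry of $S$ gives \eqref{eq:square}.
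\end{proof}

We shall also need a crude lower bound on $S$. Write
\[
Z_{\rm v}=\sum_{x_0,\dots,x_k}\rho(x_0,\dots,x_k)\prod_{i=0}^k q\eta_i(x_i),
\qquad
\rho(x_0,\dots,x_k)=\frac1q\sum_x\prod_{i=0}^k\pi(x,x_i),
\]
where $\rho$ is a probability law with uniform marginals. Independent non-negative variables $g_i$ of mean one satisfy $\E\,\varphi(\prod_ig_i)=\sum_i\E\,\varphi(g_i)$. Jensen's inequality for $\rho$, followed by this identity with $g_i=q\eta_i(x_i)$, gives $V\le\sum_iQ_i(D)$. Jensen's inequality also gives $B(Q_i,Q_i)\ge\varphi(1)=0$. Thus
\begin{equation}
S(Q_0,\dots,Q_k)\ge-\sum_{i=0}^kQ_i(D).
\label{eq:lower}
\end{equation}

\subsection{Consequences for reconstruction}

Call $\pi$ \emph{frustrated} if $\pi(x,y)=\pi_*-\widehat\pi(x,y)$ for a constant $\pi_*$ and a positive semidefinite matrix $\widehat\pi$. This includes the class of \cite{MM}, where $\widehat\pi$ is positive definite, and in particular antiferromagnetic Potts channels and proper colorings. Frustration enters only through the following fact, whose short proof is in the Appendix.

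\begin{lemma}\label{lem:positive}
If $\pi$ is frustrated and $P,Q$ are consistent, then $B(P-Q,P-Q)\ge0$.
\end{lemma}

\begin{propo}\label{prop:variational}
Let $\pi$ be frustrated. For every consistent distribution $Q$,
\begin{equation}
I_\infty\ge-\frac{\Sigma(Q)}{k+1}.
\label{eq:main}
\end{equation}
In particular, the reconstruction problem is solvable if $\Sigma(Q)<0$ for some consistent $Q$.
\end{propo}

\begin{proof}
Define consistent distributions $P_n$ by
\[
P_0=\dots=P_k=Q,\qquad P_n=\T(P_{n-k},\dots,P_{n-1})\quad\text{for }n>k,
\]
and let $S_n=S(P_n,\dots,P_{n+k})$. Lemmas~\ref{lem:square} and~\ref{lem:positive} give $S_n\ge S_{n+1}$. Lemma~\ref{lem:comparison} and induction on $\ell$ give $P_n\preceq Q^{(\ell)}$ for all $n>k\ell$, so that $P_n(D)\le I_\ell$ for these $n$. By \eqref{eq:lower},
\[
\Sigma(Q)=S_0\ge S_{k\ell+1}\ge-(k+1)\,I_\ell .
\]
Letting $\ell\to\infty$ proves \eqref{eq:main}.
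\end{proof}

The remaining proposition of \cite{MM} (Proposition 2 there) states that, for any kernel, a solution $Q^*$ of \eqref{eq:1RSB} is a stationary point of $\Sigma$. This too follows from Lemma~\ref{lem:square}. For consistent $Q$, put $Q_t=(1-t)Q^*+tQ$. On the $i$-th coordinate axis, the polynomial $S(Q_{t_0},\dots,Q_{t_k})$ equals $\Sigma(Q^*)+\frac12t_i^2B(Q-Q^*,Q-Q^*)$. Its gradient at the origin thus vanishes, and so does the derivative of $\Sigma(Q_t)$ at $t=0$.

\subsection{The ferromagnetic Potts channel}

Conjecture 1 of \cite{MM} asserts that negative complexity implies reconstruction for every symmetric kernel. The next example shows that the frustration hypothesis cannot simply be dropped. Consider the three-color channel
\begin{equation}
\pi(x,y)=\lambda\,\delta_{x,y}+\frac{1-\lambda}{3},\qquad\lambda=k^{-1/2}.
\label{eq:potts}
\end{equation}
Sly \cite[Theorem 1.1]{Sly} proved that, for all sufficiently large $k$, the reconstruction problem for this channel on the $k$-ary tree is not solvable. His theorem is used only in this subsection.

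\begin{propo}\label{prop:ferro}
For all sufficiently large $k$, the channel \eqref{eq:potts} admits a consistent distribution of negative complexity, invariant under permutations of the colors. Hence Conjecture 1 of \cite{MM} is false.
\end{propo}

\begin{proof}
Let $Q_p$ give mass $1-p$ to $\eo$ and mass $p/3$ to each corner. Both $Z_{\rm e}$ and $Z_{\rm v}$ equal one unless at least two of their arguments are corners. When exactly two are, say $\delta_a$ and $\delta_b$, we have $Z_{\rm e}=3\pi(a,b)$ and $Z_{\rm v}=3\pi^2(a,b)$. The matrix square $\pi^2$ has the form \eqref{eq:potts} with $\lambda^2$ in place of $\lambda$. For fixed $k$ and $p\to0$ we obtain
\[
\Sigma(Q_p)=\frac{k+1}{2}\,\big[C(\lambda)-k\,C(\lambda^2)\big]\,p^2+O(p^3),
\qquad
C(s)=\frac13\,\varphi(1+2s)+\frac23\,\varphi(1-s).
\]
Now $C(s)=s^2-s^3/3+O(s^4)$ and $k=\lambda^{-2}$, so the bracket equals $-\lambda^3/3+O(\lambda^4)$. It is negative for large $k$, and then $\Sigma(Q_p)<0$ for small $p>0$.
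\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

Both criteria of \cite{MM} come from comparing a sequence of merged distributions with $Q^{(\ell)}$. A non-trivial solution of \eqref{eq:1RSB} provides a constant sequence. A trial distribution of negative complexity provides a sequence along which $S$ does not increase. Neither sequence can approach the trivial distribution, and by Lemma~\ref{lem:comparison} neither can $Q^{(\ell)}$.

We leave two questions open. The first is the best constant in \eqref{eq:main}; the bound \eqref{eq:lower} discards the edge terms altogether. The second is whether a variational principle holds for ferromagnetic channels on a restricted class of trial distributions. The distributions in Proposition~\ref{prop:ferro} lie outside the one-parameter family used for the numerical estimates of \cite{MM}, so the example does not decide whether those estimates are valid bounds.

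\appendix

\section{Positivity for frustrated kernels}

We prove Lemma~\ref{lem:positive} with the power series used in the appendix of \cite{MM}. Only its sign is needed here.

Averaging $\pi=\pi_*-\widehat\pi$ over all entries gives $\pi_*\ge1/q$. Put $c=q\pi_*>0$, and let $A$ be the positive semidefinite square root of $\widehat\pi/\pi_*$. With the Euclidean scalar product and norm,
\[
Z_{\rm e}(\eta,\eta')=c\,(1-u),\qquad u=\langle A\eta,A\eta'\rangle .
\]
Since $Z_{\rm e}(\eta,\eta)\ge0$, we have $\|A\eta\|\le1$ on $\M$, and so $|u|\le1$. The expansion
\[
\varphi(Z_{\rm e})=(1-u)\,\varphi(c)-cu+c\sum_{n\ge2}\frac{u^n}{n(n-1)}
\]
therefore converges uniformly. The signed measure $\nu=P-Q$ has zero mass and zero mean, so it annihilates the terms outside the sum, which are affine in $\eta$. Finally, $u^n=\langle(A\eta)^{\otimes n},(A\eta')^{\otimes n}\rangle$, and hence
\[
B(\nu,\nu)=c\sum_{n\ge2}\frac1{n(n-1)}\,\Big\|\int(A\eta)^{\otimes n}\,\de\nu(\eta)\Big\|^2\ \ge\ 0 .
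\]
This proves the lemma. \hfill$\Box$

\end{document}
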